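\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wt}[1]{\|#1\|_0}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator*{\E}{\mathbf{E}}
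\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{Near-Optimal NP-Hardness of Learning Halfspaces\\ with Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well halfspaces on $\R^d$ can be learned with adversarial label noise when the marginal distribution is neither assumed nor tested. A classical proper algorithm achieves error $O(d)\cdot\opt+\eps$. We prove that its exponent is optimal: for every $\gamma>0$, approximating the error of the best halfspace within a factor of $d^{1-\gamma}$ is NP-hard. The earlier hardness factors known to us are all $d^{o(1)}$. More strongly, it is NP-hard to distinguish distributions on which some halfspace has error $d^{-1+\gamma}$ from those on which no Boolean function of $2^{d^{\gamma/5}}$ polynomial threshold functions of degree $d^{\gamma/5}$ noticeably beats random guessing. Both results come from a near-linear hardness factor for finding the sparsest vector in a real subspace. The reduction is deterministic and does not use the PCP theorem. Its main tool is an alphabet reduction, built from lossless expanders, that loses nothing in soundness.
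\end{abstract}

\section{Introduction}

A halfspace is a classifier $h(\vec x)=\sign(\vec w\cdot\vec x+t)$ on $\R^d$, with the convention $\sign(0)=1$. Given examples from a distribution $D$ on $\R^d\times\{\pm1\}$, an agnostic learner tries to find a hypothesis whose error $\pr_{(\vec x,y)\sim D}[h(\vec x)\neq y]$ is comparable to $\opt$, the least error of a halfspace. The learner is \emph{proper} if its hypothesis is itself a halfspace. When $\opt=0$, linear programming solves the problem.

When $\opt>0$, good guarantees are known for structured marginals. Error $O(\opt)+\eps$ is achievable in polynomial time under Gaussian and log-concave marginals \cite{ABL17,DKS18,Zhe26}. In testable learning \cite{RV23}, the algorithm may reject data that violate such an assumption, but must be accurate whenever it accepts. Our starting point is the work of Diakonikolas, Kane, Liu, and Zarifis \cite{DKLZ24}. They gave a proper tester-learner for general halfspaces that accepts Gaussian marginals and has the dimension-independent error $\widetilde O(\sqrt{\opt})+\eps$.

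This line of work is motivated by the hardness of learning under arbitrary marginals, but the extent of that hardness has remained unknown. On the algorithmic side, error $O(d)\cdot\opt+\eps$ goes back to Kearns and Li \cite{KL93}.\footnote{One such algorithm repeatedly deletes from the sample a minimal subset that no halfspace labels correctly, and then fits the rest. By Helly's theorem each deleted set has at most $d+2$ examples, and each contains a mistake of the best halfspace.} The best known factor is of order $d/\log d$ \cite{KL93,BK02}.

On the hardness side, minimizing the number of mistakes is NP-hard within every constant factor, and quasi-NP-hard within $2^{\log^{1-\gamma}d}$ \cite{ABSS97,AK98}. Weak learning at any constant noise rate is NP-hard when the hypothesis is a halfspace \cite{GR09,FGKP09} or a polynomial threshold function (PTF) of constant degree \cite{BGS18}. Average-case and lattice assumptions rule out arbitrary hypotheses \cite{Dan16,DKMR22,Tie23}, but again only at noise rates $d^{-o(1)}$. These results leave room for a factor such as $d^{0.01}$, and so they do not answer the following question:
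\begin{center}
\emph{What is the best approximation factor for an efficient proper learner\\ that has to accept every marginal distribution?}
\end{center}
We show that it is $d^{1-o(1)}$.

\begin{theorem}[Minimizing Disagreements]\label{thm:proper}
Fix $\gamma\in(0,1)$. Given $n\ge d$ labeled examples in $\mathbb Q^d$, it is NP-hard to approximate the least number of mistakes made by a halfspace within a factor of $n^{1-\gamma}$, and hence within $d^{1-\gamma}$.
\end{theorem}

The same threshold holds for weak learning with far more expressive hypotheses. Let $\cH_\lambda$ be the class of functions
\[
h(\vec x)=\Phi\big(\sign(p_1(\vec x)),\dots,\sign(p_M(\vec x))\big),
\]
where $M\le 2^\lambda$, the $p_i$ are real polynomials of degree at most $\lambda$, and $\Phi$ is any Boolean function.

\begin{theorem}[Weak Learning at Noise Rate $d^{-1+\gamma}$]\label{thm:weak}
Fix $\gamma\in(0,1)$. A deterministic polynomial-time algorithm maps each 3CNF formula $\varphi$ to a dimension $d\ge|\varphi|$ and a circuit that samples a distribution $D$ on $\mathbb Q^d\times\{\pm1\}$, such that the following hold for $\lambda=\lceil d^{\gamma/5}\rceil$.
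\begin{itemize}[leftmargin=*]
\item (Completeness) If $\varphi$ is satisfiable, some homogeneous halfspace has error at most $d^{-1+\gamma}$.
\item (Soundness) If $\varphi$ is unsatisfiable, every $h\in\cH_\lambda$ has error at least $1/2-2^{-\lambda}$.
\end{itemize}
\end{theorem}

A learner's output can be tested on fresh examples. So unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner with efficiently evaluable hypotheses in $\cH_\lambda$ achieves error $1/2-1/\poly(d)$, even if promised that $\opt\le d^{-1+\gamma}$. This covers polynomial regression of degree up to $\lambda$. It also covers polynomial-size ensembles of halfspaces, decision forests with linear splits, nearest-neighbor rules, and threshold networks of any depth. In contrast, if $\opt\le c/d$ for a small constant $c$, the classical algorithm finds a single halfspace with error $0.01$.

Both theorems are derived from the following one.

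\begin{theorem}[Sparsest Vector in a Real Subspace]\label{thm:sparse}
Fix $\gamma\in(0,1/2)$. A deterministic polynomial-time algorithm maps each 3CNF formula $\varphi$ to a subspace $U\subseteq\R^m$, given by integer linear equations, where $m\ge|\varphi|$ is a power of two. If $\varphi$ is satisfiable, $U$ contains a nonzero $0/1$ vector with at most $m^{\gamma}$ ones. Otherwise, every nonzero vector in $U$ has more than $m^{1-\gamma}$ nonzero entries.
\end{theorem}

The closest earlier result that we know is due to Bhattiprolu, Guruswami, Lee, and Ren \cite{BGLR25}. They proved hardness of this problem within every constant factor under randomized reductions, and tensoring raises their factor to $2^{\log^{1-\gamma}m}$ in quasi-polynomial time. Remark~\ref{rem:lattice} discusses the related problems for codes and lattices.

\subsection{Why the standard reductions fall short}

\noindent{\bf Amplifying a Constant Gap.}
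Tensoring or repeating an instance of size $N$ a total of $k$ times gives a gap of $2^{\Theta(k)}$ at size $N^{k}$. The gap is then subpolynomial in the size for every choice of $k$. We need to reach a gap of $W$, for $W$ an arbitrarily large power of $N$, at size only $W^{1+\gamma}$.

\smallskip
\noindent{\bf Cancellation.}
The usual encoding has a variable for each possible label of each location, and reads the nonzero variables of a sparse solution as short lists of labels. The variables can be negative. Two labels can therefore cancel when projected to a neighboring location, and the lists need not be consistent. One could demand nonnegativity through extra examples. However, an improper hypothesis can treat those examples separately from the rest, so Theorem~\ref{thm:weak} calls for soundness against arbitrary real coefficients.

\subsection{Overview of Techniques}

\noindent{\bf A Perfectly Sound System of Exponential Size.}
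Start with one real variable for each assignment to $\varphi$, and with equations that force the variables of unsatisfying assignments to vanish. This system has a solution with one nonzero entry if $\varphi$ is satisfiable, and only the zero solution otherwise. Its labels have $N$ bits. We shorten them to $(1+\gamma)\log W$ bits while preserving one property exactly: if $\varphi$ is unsatisfiable, no nonzero solution has at most $W$ nonzero entries.

\smallskip
\noindent{\bf Good Sketches.}
We replace a long label by a family of shorter linear \emph{views}. The family is a \emph{good sketch} if sparse, mutually consistent signed measures on the views always come from a single sparse signed measure on long labels (Definition~\ref{def:sketch}). Our views are built from the lossless expanders of Guruswami, Umans, and Vadhan \cite{GUV09}. The number of views is therefore only polylogarithmic in $W$. This keeps the honest solution sparse, and it is the source of the gap.

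\smallskip
\noindent{\bf Two Constructions.}
The first sketch treats a label as a matrix and hashes its rows or its columns. It takes $n$ bits to $O(\sqrt n\log W)$ bits, which is fast enough for the total overhead to be a fixed polynomial in $N$. The second sketch adds hashes of all but three blocks of the label into one accumulator. It shrinks labels more slowly, but it can be iterated down to $(1+\gamma)\log W$ bits.

\smallskip
\noindent{\bf From Subspaces to Learning.}
An example is a random sparse combination of the rows of a basis matrix of $U$, shifted by a tiny amount that depends on the label. A sparse vector in $U$ gives a hyperplane that contains almost all such combinations, and so detects the shift. If there is no sparse vector, every low-degree polynomial is bounded away from zero on almost all combinations, and the shift does not change its sign.

\smallskip
\noindent{\bf Sources of the Ideas.}
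Signed combinations of labels are the super-assignments of \cite{DKRS03}, and repeated alphabet reduction follows the pattern of PCP composition \cite{AS98}. That expanders detect sparse vectors is the principle behind expander codes \cite{SS96}. The analysis of our first sketch uses the flat extension argument of Curto and Fialkow \cite{CF96}. The analysis of the second resembles tests for three-fold tensor codes \cite{BS06}. Encoding an equation by two nearby examples with opposite labels is standard \cite{ABSS97,FGKP09}.

\subsection{Preliminaries}

Logarithms are base two. A \emph{signed measure} on a finite set $X$ is a function $\mu:X\to\R$. Its \emph{weight} $\wt\mu$ is the size of its support, and the weight of a collection of signed measures is the sum of their weights. For $f:X\to Y$, the pushforward is $f_*\mu(y)=\sum_{x:f(x)=y}\mu(x)$. Note that $\wt{f_*\mu}\le\wt\mu$.

An integer $W\ge2$ is fixed throughout Section~\ref{sec:sparse}. A family of maps on $X$ is \emph{separating} if every nonzero $\mu$ with $\wt\mu\le2W$ has a nonzero pushforward under some member. Thus, a signed measure of weight at most $W$ is determined, among such measures, by its pushforwards. A family $(g_\alpha)_{\alpha\in[K]}$ is \emph{$\delta$-lossless} if
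\[
\E_{\alpha\in[K]}|g_\alpha(S)|\ge(1-\delta)|S|\qquad\text{for all $S\subseteq X$ with $|S|\le2W$.}
\]
We call $\alpha$ the \emph{seed}. The next fact is \cite[Theorem 3.3]{GUV09} with the parameters given in Appendix~\ref{app:lossless}. The linearity of the maps was observed in \cite{Che10}.

\begin{fact}\label{fact:guv}
Let $n$ and $1/\theta$ be positive integers, and let $\delta\in(0,1/2)$. There is a $\delta$-lossless family of $K$ linear maps $\F_2^n\to\F_2^b$, where $K\le(n\log W/\delta)^{O(1/\theta)}$ is a power of two and $b\le(1+\theta)\log(2W)+\log K$. It can be constructed deterministically in time $\poly(n,K)$.
\end{fact}

The following elementary properties are proved in the same appendix.

\begin{lemma}\label{lem:lossless}
Let $(g_\alpha)$ be $\delta$-lossless on $X$, with $\delta<1/2$.
\begin{enumerate}[(a),leftmargin=*]
\item If $|S|\le2W$, the expected number of points of $S$ that share their image with another point of $S$ is at most $2\delta|S|$. Hence $\E_\alpha\wt{(g_\alpha)_*\mu}\ge(1-2\delta)\wt\mu$ whenever $\wt\mu\le2W$, and the family is separating.
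\item The maps $(x,z)\mapsto(g_\alpha(x),z)$ are $\delta$-lossless on $X\times Z$, for any finite $Z$. The composition of two $\delta$-lossless families, with independent seeds, is $2\delta$-lossless.
\item The maps $(x_1,\dots,x_k)\mapsto(g_\alpha(x_1),\dots,g_\alpha(x_k))$ are $k\delta$-lossless on $X^k$.
\end{enumerate}
\end{lemma}

\section{Hardness of Finding Sparse Vectors}\label{sec:sparse}

In this section we prove Theorem~\ref{thm:sparse}. Section~\ref{sec:good} defines good sketches and shows that they shorten labels with no loss in soundness. Sections~\ref{sec:long} and~\ref{sec:short} construct the two sketches, and Section~\ref{sec:together} combines them.

A \emph{gate} on $\F_2^n$ is a map that changes at most one coordinate $i$, and sets it to a function of the coordinates in a set $I\ni i$ with $|I|\le3$.

\begin{definition}[Gate System]
A \emph{gate system} $\cS$ of \emph{width} $n$ is a nonempty directed multigraph, with loops allowed, in which each edge carries a gate on $\F_2^n$. Its size $|\cS|$ is its number of vertices and edges.
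\begin{itemize}[leftmargin=*]
\item $\cS$ is \emph{satisfiable} if there are labels $u_v\in\F_2^n$ with $\rho(u_v)=u_{v'}$ for every edge $(v,v')$ with gate $\rho$.
\item A \emph{superposition} is a collection of signed measures $\mu_v$ on $\F_2^n$ with $\rho_*\mu_v=\mu_{v'}$ for every edge $(v,v')$ with gate $\rho$.
\item $\cS$ is \emph{$W$-sound} if its only superposition of weight at most $W$ is zero.
\end{itemize}
\end{definition}

If $\cS$ has $V$ vertices, its superpositions form a subspace of $\R^{V2^n}$ defined by integer equations. Satisfying labels give a $0/1$ vector in this subspace with $V$ ones.

Appending idle coordinates, which no gate reads or changes, preserves satisfiability. It also preserves $W$-soundness, because restricting a superposition to one value of the idle coordinates gives a superposition of the original system.

\subsection{Good Sketches and their Properties}\label{sec:good}

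An \emph{$(n,n')$-sketch} is an indexed family $\cV$ of linear maps $f:\F_2^a\times\F_2^n\to\F_2^{n'}$, called \emph{views}. The factor $\F_2^a$, with $a\ge0$, consists of auxiliary coordinates. A view with fewer than $n'$ output bits is padded with zeros. A collection $(\mu_f)_{f\in\cV}$ is \emph{coherent} if each $\mu_f$ is a signed measure on $\im f$, and $\phi_*\mu_f=\mu_{f'}$ whenever $f'=\phi\circ f$.

\begin{definition}[Good Sketch]\label{def:sketch}
A sketch is \emph{good} if it has the following two properties.
\begin{itemize}[leftmargin=*]
\item (Gluing) For each coherent collection of weight $w\le W$, there is a signed measure $\nu$ on $\F_2^a\times\F_2^n$ such that $\wt\nu\le w$ and $f_*\nu=\mu_f$ for all $f\in\cV$.
\item (Local access) For each $I\subseteq[n]$ with $|I|\le3$, the views that reveal $I$ form a separating family. Here $f$ \emph{reveals} $I$ if $f(z,u)$ determines the coordinates $u_I$.
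\end{itemize}
\end{definition}

\begin{lemma}[Width Reduction]\label{lem:reduce}
Given a gate system $\cS$ of width $n$ and a good $(n,n')$-sketch $\cV$, we can construct in polynomial time a gate system $\cS'$ of width $n'+3$ and size $O(|\cS|\,|\cV|^2n'^2)$. If $\cS$ is satisfiable, so is $\cS'$. If $\cS$ is $W$-sound, so is $\cS'$.
\end{lemma}

\begin{proof}
The system $\cS'$ has a \emph{main vertex} $(v,f)$ for each vertex $v$ of $\cS$ and each view $f$. A \emph{link} with map $\phi:\F_2^{n'}\to\F_2^{n'}$ is a path from one main vertex to another, through new vertices, whose gates compute $(y,c)\mapsto(\phi(y),0)$ on $\F_2^{n'}\times\F_2^3$. We add two kinds of links.

First, suppose that $\ker f\subseteq\ker f'$, where $f=f'$ is allowed. Choose a linear map $\phi$ with $\phi\circ f=f'$ and $\im\phi=\im f'$. Link $(v,f)$ to $(v,f')$ with this map, for every $v$. Gaussian elimination writes $\phi$ as a product of $O(n'^2)$ gates, each of which adds one bit to another or sets a bit to zero.

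Second, let $(v,v')$ be an edge of $\cS$ with gate $\rho(u)=u+\Delta(u_I)e_i$, and let $f$ reveal $I$. We let $\rho$ act trivially on the auxiliary coordinates. Choose a linear map $\psi$ with $\psi(f(z,u))=u_I$, and put
\[
\rho_f(y)=y+\Delta(\psi(y))\,f(0,e_i),\qquad\text{so that}\qquad\rho_f\circ f=f\circ\rho .
\]
Link $(v,f)$ to $(v',f)$ with the map $\rho_f$. This takes $O(n')$ gates: write $\psi(y)$ into the three spare bits, overwrite one of them with $\Delta(\psi(y))$, add it to the required bits of $y$, and clear the spare bits.

If the labels $u_v$ satisfy $\cS$, then the labels $(f(0,u_v),0)$, propagated along the links, satisfy $\cS'$.

Now let $\cS$ be $W$-sound, and take a superposition of $\cS'$ of weight at most $W$. The link from $(v,f)$ to itself forces the measure there to be supported on $\im f\times\{0\}$. Regard it as a signed measure $\mu_{v,f}$ on $\im f$. By the links of the first kind, $(\mu_{v,f})_f$ is coherent for each $v$. Gluing gives measures $\nu_v$ with $f_*\nu_v=\mu_{v,f}$ and $\sum_v\wt{\nu_v}\le W$. For an edge $(v,v')$ as above and every $f$ that reveals $I$,
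\[
f_*(\rho_*\nu_v)=(\rho_f)_*\mu_{v,f}=\mu_{v',f}=f_*\nu_{v'} .
\]
Local access gives $\rho_*\nu_v=\nu_{v'}$. So $(\nu_v)$ is a superposition of $\cS$ with $a$ idle coordinates, and it must be zero. The measures at the main vertices then vanish, and so do their pushforwards along the links.
\end{proof}

\subsection{A Good Sketch for Long Labels}\label{sec:long}

\begin{proposition}\label{prop:long}
Let $n=k^2\le W^2$. In time $(2n\log W)^{O(1)}$ we can construct a good $(n,n')$-sketch with $n'=O(\sqrt n\log W)$ and $(2n\log W)^{O(1)}$ views. The implied constants are absolute.
\end{proposition}

\begin{proof}
\textbf{The views.}
We use no auxiliary coordinates, and identify $\F_2^n$ with the space $\F_2^k\otimes\F_2^k$ of $k\times k$ matrices. A subspace $B$ defines a view, which maps $u$ to the linear functional $v\mapsto v\cdot u$ on $B$. This view has $\dim B$ output bits, and its image is the dual space $B^*$.

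Apply Fact~\ref{fact:guv} on $\F_2^k$ with $\theta=1$ and $\delta=1/(4k)$. Let $G_\alpha\subseteq\F_2^k$ be the row space of $g_\alpha$. It has dimension $O(\log W)$. Let $H$ range over the spaces $G_\alpha+\mathrm{span}(e_{i_1},e_{i_2},e_{i_3})$, for all seeds and all triples of indices. We call $H\otimes\F_2^k$ a \emph{row strip} and $\F_2^k\otimes H$ a \emph{column strip}. The sketch has a view $L_1+L_2+L_3+L_4$ for each ordered $4$-tuple of strips, with repetitions allowed. It also has a view for the intersection of any two such sums. The size bounds follow.

\smallskip\noindent\textbf{Local access.}
Any three entries of a matrix lie in three rows $i_1,i_2,i_3$. The row strip with these indices and seed $\alpha$ reveals the three entries. It also determines the image under $g_\alpha$ of every column. These strips are separating by Lemma~\ref{lem:lossless}(a),(c).

\smallskip\noindent\textbf{A linear recurrence.}
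Fix a coherent collection $(\mu_B)$ of weight $w\le W$. Let $E$ be the union of the strips, $E_2=E+E$, and $E_4=E_2+E_2$. For $v\in E_4$, choose a view $B\ni v$ and set
\[
F(v)=\sum_{\xi\in B^*}\mu_B(\xi)(-1)^{\xi(v)} .
\]
Coherence with the intersection views shows that $F(v)$ does not depend on the choice of $B$.

Let $A=X\otimes\F_2^k$ be a sum of two row strips, and let $a\in A$. We claim that there are real numbers $c_{a'}$, indexed by the points $a'\in\bigcup_\alpha X\otimes G_\alpha$, such that
\begin{equation}\label{eq:recurrence}
F(a+v)=\sum_{a'}c_{a'}F(a'+v)\qquad\text{whenever some view contains both $A$ and $v$.}
\end{equation}
Note that each $a'$ lies in a column strip.

To prove the claim, let $S\subseteq A^*$ consist of the restrictions to $A$ of the support points of all $\mu_B$ with $B\supseteq A$. Then $|S|\le W$. After choosing a basis of $X$, a functional on $A$ is a tuple of at most $k$ vectors in $\F_2^k$. Restricting it to $X\otimes G_\alpha$ amounts to applying $g_\alpha$ to each vector. By Lemma~\ref{lem:lossless}(a),(c), these restriction maps are separating.

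It follows that the matrix $\big((-1)^{\xi(a')}\big)_{\xi\in S,\,a'}$ has linearly independent rows. Indeed, a dependence would be a nonzero signed measure on $S$ all of whose pushforwards have zero Fourier transform. So the columns span $\R^S$, and we can write $(-1)^{\xi(a)}=\sum_{a'}c_{a'}(-1)^{\xi(a')}$ for all $\xi\in S$. Substituting into the definition of $F$ gives \eqref{eq:recurrence}. The same claim holds with rows and columns exchanged.

\smallskip\noindent\textbf{Flatness.}
Define a symmetric bilinear form on the real vector space with basis $E_2$ by $\langle a,v\rangle=F(a+v)$. Let $\mathcal M$ be the quotient by its radical, and write $[a]$ for the class of $a$. The form is nondegenerate on $\mathcal M$, although it need not be positive.

We show that the classes $[a]$ with $a\in E$ span $\mathcal M$. Consider $[a_1+a_2]$ with $a_1,a_2\in E$. If both points lie in strips of the same type, apply \eqref{eq:recurrence} with $a=a_1+a_2$ and all $v\in E_2$. This expresses $[a_1+a_2]$ through classes of points of $E$. Otherwise, say $a_1$ lies in a column strip and $a_2$ lies in a row strip $A=A+A$. Apply \eqref{eq:recurrence} with $a=a_2$ and all $v\in a_1+E_2$. This gives $[a_1+a_2]=\sum_{a'}c_{a'}[a_1+a']$, which reduces to the first case. Each application involves at most four strips, so the required view exists.

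Hence $\dim\mathcal M$ is the rank of the matrix $(F(a+v))_{a,v\in E}$. Repeating rows and columns as needed, split this matrix into blocks indexed by pairs $(L,L')$ of strips. By the definition of $F$, each block has rank at most $\wt{\mu_{L+L'+L+L'}}$. Therefore $\dim\mathcal M\le w$.

\smallskip\noindent\textbf{Gluing.}
For $e\in E$, define a linear operator on $\mathcal M$ by $T_e[a]=[a+e]$ for $a\in E$. To see that it is well defined, suppose that $\sum_ac_a[a]=0$. For all $v\in E$ we then have $\langle\sum_ac_a[a+e],[v]\rangle=\langle\sum_ac_a[a],[v+e]\rangle=0$, and these $[v]$ span $\mathcal M$. The same identity shows that $T_e$ is self-adjoint. Thus
\[
\langle T_eT_{e'}[a],[v]\rangle=F(a+e+e'+v)\qquad(a,e,e',v\in E).
\]
So the operators commute, and $T_eT_{e'}=T_{e+e'}$ whenever $e+e'\in E$. In particular, $T_e^2=T_0$ is the identity.

Commuting involutions are simultaneously diagonalizable. Write $[0]=\sum_\sigma m_\sigma$, where $T_em_\sigma=\sigma(e)m_\sigma$ and the sum is over at most $w$ joint eigenvalues $\sigma:E\to\{\pm1\}$. Each $\sigma$ restricts to a character of every strip.

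Define the matrix $u_\sigma$ by $(-1)^{(u_\sigma)_{ij}}=\sigma(e_i\otimes e_j)$. The space $\F_2^k\otimes e_j$ lies in a column strip, so $\sigma(v)=(-1)^{v\cdot u_\sigma}$ on this space. A row strip is spanned by its points of the form $h\otimes e_j$, so the identity holds on every row strip. By symmetry it holds on all of $E$. For $v=v_1+\dots+v_4$ with $v_i\in E$, we obtain
\[
F(v)=\langle T_{v_1}T_{v_2}T_{v_3}T_{v_4}[0],[0]\rangle=\sum_\sigma\langle m_\sigma,[0]\rangle\,(-1)^{v\cdot u_\sigma}.
\]
Let $\nu$ put mass $\langle m_\sigma,[0]\rangle$ at $u_\sigma$. Then $\wt\nu\le w$. On each view $B$, the pushforward of $\nu$ has the same Fourier transform as $\mu_B$, so the two are equal.
\end{proof}

\subsection{A Good Sketch for Short Labels}\label{sec:short}

Iterating Proposition~\ref{prop:long} stalls at width about $\log^2W$. The next sketch covers the remaining range.

\begin{proposition}\label{prop:short}
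Fix an integer $1/\theta\ge4$, put $t=3/\theta$, and let $W$ be sufficiently large. If $n\le2\log^4W$ is a multiple of $t$, we can construct in time $\poly(W)$ a good $(n,n')$-sketch with $(\log W)^{O_\theta(1)}$ views and
\[
n'\le\theta n+(1+\theta)\log W+O_\theta(\log\log W).
\]
\end{proposition}

Put $\delta=1/100$, $s=n/t$, and $\Sigma=\F_2^s$. We use a lossless family of a special form, obtained from Fact~\ref{fact:guv} by a change of basis (see Appendix~\ref{app:lossless}).

\begin{lemma}\label{lem:systematic}
In time $\poly(W)$ we can construct linear maps $M_1,\dots,M_K:\Sigma\to\F_2^a$ such that the maps $(z,u)\mapsto z+M_\alpha u$ are $\delta$-lossless on $\F_2^a\times\Sigma$. Here $2t\le K\le(\log W)^{O_\theta(1)}$ and $a\le(1+\theta)\log W+O_\theta(\log\log W)$.
\end{lemma}

For $J\subseteq[t]$, a point of $\F_2^a\times\Sigma^J$ consists of an \emph{accumulator} and one \emph{block} $u_j$ for each $j\in J$. The \emph{absorption} $\pi_{j,\alpha}:\F_2^a\times\Sigma^J\to\F_2^a\times\Sigma^{J\setminus j}$ adds $M_\alpha u_j$ to the accumulator and deletes block $j$. Absorptions of different blocks commute. A point is determined by its block $j$ and its image under $\pi_{j,\alpha}$. For fixed $j$, the family $(\pi_{j,\alpha})_\alpha$ is $\delta$-lossless by Lemma~\ref{lem:lossless}(b).

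\begin{lemma}[Gluing from Three Directions]\label{lem:three}
Let $|J|\ge3$. For $j\in J$ and $\alpha\in[K]$, let $\mu_{j,\alpha}$ be a signed measure on $\F_2^a\times\Sigma^{J\setminus j}$. Suppose that their total weight is at most $W$, and that
\begin{equation}\label{eq:pairwise}
(\pi_{j',\alpha'})_*\mu_{j,\alpha}=(\pi_{j,\alpha})_*\mu_{j',\alpha'}\qquad\text{for all $j\ne j'$ and all $\alpha,\alpha'$.}
\end{equation}
Then some $\nu$ on $\F_2^a\times\Sigma^J$ satisfies $\wt\nu\le W$ and $(\pi_{j,\alpha})_*\nu=\mu_{j,\alpha}$ for all $j,\alpha$.
\end{lemma}

\begin{proof}
Name three elements of $J$ as $1,2,3$, and consider only these for now. Put $w_j=\sum_\alpha\wt{\mu_{j,\alpha}}$, and suppose that $w_1=\max(w_1,w_2,w_3)>0$. We will find a point mass such that subtracting its pushforwards decreases $w_1+w_2+w_3$.

Given seeds $\alpha_1,\alpha_2,\alpha_3$, abbreviate $\pi_j=\pi_{j,\alpha_j}$ and $\mu_j=\mu_{j,\alpha_j}$. The \emph{shadow} of a support point of $\mu_j$ is its image under the other two absorptions. The point is \emph{crowded} if another support point of $\mu_j$ has the same shadow. A support point of $\mu_1$ is \emph{clean} if its shadow is not the shadow of a crowded point of $\mu_1$, $\mu_2$, or $\mu_3$.

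Sum over all triples of seeds. In total, $\mu_1$ has $K^2w_1$ support points. By Lemma~\ref{lem:lossless}(a),(b), $\mu_j$ has at most $4\delta K^2w_j$ crowded points. The uncrowded points of $\mu_1$ have distinct shadows, so each crowded point of $\mu_2$ or $\mu_3$ spoils at most one of them. Hence at most $12\delta K^2w_1$ points fail to be clean. We can therefore fix $\alpha_1$ and a support point $p_1$ of $\mu_1$ that is clean for at least a $1-12\delta$ fraction of the pairs $(\alpha_2,\alpha_3)$. Put $c=\mu_1(p_1)$.

Consider such a pair. Since $p_1$ is uncrowded, $(\pi_2)_*\mu_1$ has value $c\ne0$ at $\pi_2p_1$. By \eqref{eq:pairwise}, $\mu_2$ has a support point $p_2$ with $\pi_1p_2=\pi_2p_1$. It has the same shadow as $p_1$, so it is the only support point of $\mu_2$ with that shadow. It follows that $\mu_2(p_2)=c$, and that $p_2$ is determined by $\alpha_2$ alone. In the same way, we get a point $p_3$, determined by $\alpha_3$ alone, with $\pi_1p_3=\pi_3p_1$ and $\mu_3(p_3)=c$.

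Applying this argument to the uncrowded point $p_2$ gives a support point $p_3'$ of $\mu_3$ with $\pi_2p_3'=\pi_3p_2$. It has the same shadow again, so $p_3'=p_3$. In particular, $p_2$ and $p_3$ have the same block $1$. Let $p\in\F_2^a\times\Sigma^J$ be the point that has this block $1$ and satisfies $\pi_1p=p_1$. The points $\pi_2p$ and $p_2$ agree in block $1$ and have the same image under $\pi_1$. Hence $\pi_2p=p_2$, and likewise $\pi_3p=p_3$.

The pairs $(\alpha_2,\alpha_3)$ for which $p_1$ is clean form a bipartite graph of density at least $1-12\delta$. The point $p$ is determined by either endpoint of an edge, so it is constant on each connected component. On each side, at least $(1-24\delta)K>K/2$ vertices have degree above $K/2$. All these vertices lie in one component. Fix the point $p$ of that component.

Now subtract mass $c$ at $\pi_{j,\alpha}p$ from each of the $3K$ measures $\mu_{j,\alpha}$. This preserves \eqref{eq:pairwise}. At least $2(1-24\delta)K$ of the measures lose a support point, and each of the others gains at most one. The total weight changes by at most $(96\delta-1)K<0$.

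We repeat this step, renaming $1,2,3$ as needed. After at most $W$ steps all $3K$ measures vanish. The sum $\nu$ of the point masses has $\wt\nu\le W$ and the required pushforwards for $j\in\{1,2,3\}$. For any other $j$, equation \eqref{eq:pairwise} shows that $(\pi_{j,\alpha})_*\nu$ and $\mu_{j,\alpha}$ have the same pushforward under every $\pi_{1,\alpha'}$. These maps are separating, so the two measures are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Identify $\F_2^n$ with $\Sigma^t$. A \emph{node of level $\ell$} is a set $J\subseteq[t]$ of size $\ell$, together with a seed for each block outside $J$. It defines a surjection $\F_2^a\times\Sigma^t\to\F_2^a\times\Sigma^J$, which absorbs those blocks. Its \emph{children} are obtained by absorbing one more block. Each node has at most $t$ parents. The views are the nodes of levels $2$ and $3$. There are at most $t^3K^t$ of them, and $n'=a+3s$.

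Any three coordinates lie in the blocks of some $J$ with $|J|=3$. The views with this $J$ reveal them. These views are separating, since they are compositions of separating families with independent seeds. This proves local access.

For gluing, take a coherent collection of weight $w\le W$. We show by induction on $\ell\ge3$ that it extends to all nodes of level $\ell$, so that each measure pushes forward to those of its children and level $\ell$ has total weight at most $w$. For $\ell=3$ this is given.

Consider a node of level $\ell+1$. Its children satisfy \eqref{eq:pairwise}, because both sides equal the measure at a node of level $\ell-1$. Lemma~\ref{lem:three} gives a measure $\nu$ with $\wt\nu\le W$ and the right pushforwards. By Lemma~\ref{lem:lossless}(a), $\wt\nu$ is at most $2/K$ times the total weight of the children. So level $\ell+1$ has total weight at most $(2t/K)w\le w$. The measure at the single node of level $t$ is the one required.
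\end{proof}

\subsection{Putting things together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By adding unused variables, assume that $\varphi$ has $N\ge|\varphi|$ variables, where $N$ is sufficiently large. Let $\cS_0$ have width $N$, one vertex, and one loop for each clause. The gate on that loop flips the first variable of the clause if the clause is violated, and otherwise does nothing.

A satisfying assignment is fixed by every gate. Conversely, if $\rho_*\mu=\mu$, then $\mu$ is supported on the image of $\rho$, where the clause holds. So $\cS_0$ is satisfiable if $\varphi$ is, and it is $W$-sound for every $W$ otherwise.

Choose an integer $1/\theta\ge6/\gamma$. Put $W=N^{C/\theta}$, where $C$ is an absolute integer constant specified below. We apply Lemma~\ref{lem:reduce} repeatedly, in two phases.

\smallskip\noindent\textbf{Phase I.}
While the width $n$ exceeds $\log^4W$, pad it to the next square and use Proposition~\ref{prop:long}. The new width is $O(\sqrt n\log W)=O(n^{3/4})$, which is at most $n^{4/5}$. The size grows by a factor of $n^{O(1)}$ with an absolute exponent, since $\log W\le n$. The successive widths are at most $N,N^{4/5},N^{16/25},\dots$, and their product is at most $N^5$. So this phase ends with size at most $N^C=W^\theta$, for an absolute constant $C$.

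\smallskip\noindent\textbf{Phase II.}
Pad the width to a multiple of $3/\theta$ and use Proposition~\ref{prop:short}. Each such step takes width $n$ to width at most $\theta n+(1+\theta)\log W+O_\theta(\log\log W)$. After $O(\log\log W)$ steps, the width is at most
\[
\frac{1+\theta}{1-\theta}\log W+O_\theta(\log\log W)\le(1+3\theta)\log W .
\]
This phase multiplies the size by $2^{O_\theta((\log\log W)^2)}\le W^\theta$.

\smallskip
The final system has at most $W^{2\theta}$ vertices, so its superpositions have at most $W^{1+5\theta}$ coordinates. Let $m$ be the least power of two with $m\ge W^{1+5\theta}$. Let $U\subseteq\R^m$ be the space of superpositions, padded with zero coordinates. If $\varphi$ is satisfiable, $U$ contains a nonzero $0/1$ vector with at most $W^{2\theta}\le m^\gamma$ ones. Otherwise the system is $W$-sound, and $W\ge m^{1-\gamma}$. The running time is polynomial in $W$, and hence in $N$.
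\end{proof}

\section{From Sparse Vectors to Halfspaces}\label{sec:learning}

Fix $\gamma\in(0,1)$, and apply Theorem~\ref{thm:sparse} with parameter $\eta=\gamma/5$. We may assume that $m$ is sufficiently large. If $U=\{0\}$, then $\varphi$ is unsatisfiable, and we output examples at the origin with balanced labels. Otherwise, compute an integer matrix $\vec B\in\mathbb Z^{m\times k}$ whose columns form a basis of $U$, with entries of magnitude at most $H=2^{\poly(m)}$. Let $\vec a_1,\dots,\vec a_m$ be its rows, and put $\vec a_0=\sum_{i=1}^m\vec a_i$.

We construct examples in $\R^k$ and pad them with zeros to dimension $d=m$. Halfspaces and $\cH_\lambda$ are closed under restriction to $\R^k$, so the padding plays no role in the analysis.

\begin{lemma}\label{lem:rows}
Put $\sigma=1/(k!\,H^k)$.
\begin{enumerate}[(a),leftmargin=*]
\item If $\varphi$ is satisfiable, some $\vec w^\ast$ has $\vec w^\ast\cdot\vec a_0>0$, and $\vec w^\ast\cdot\vec a_i=0$ for all but at most $m^\eta$ indices $i\in[m]$.
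\item If $\varphi$ is unsatisfiable, then for each $\vec w\neq\vec0$, more than $m^{1-\eta}$ indices $i\in[m]$ satisfy $|\vec w\cdot\vec a_i|\ge\sigma\|\vec w\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\vec B\vec w^\ast$ be the sparse $0/1$ vector. For (b), let $J$ be the set of indices that fail the inequality. If $J$ contained $k$ linearly independent rows, Cramer's rule would give $\|\vec w\|_\infty<k!\,H^{k-1}\sigma\|\vec w\|_\infty$, which is false. So some $\vec w'\ne\vec0$ is orthogonal to all rows in $J$. Then $\vec B\vec w'$ is a nonzero vector of $U$ supported outside $J$, and hence $m-|J|>m^{1-\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Put $\tau=\sigma/(1+\|\vec a_0\|_1)$. Output the $n=4m$ examples $(s\vec a_i+\tau y\vec a_0,\ y)$, for $i\in[m]$ and $s,y\in\{\pm1\}$. If $\varphi$ is satisfiable, $\sign(\vec w^\ast\cdot\vec x)$ makes at most $4m^\eta$ mistakes.

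Now let $\varphi$ be unsatisfiable. Suppose that $\sign(\vec w\cdot\vec x+t)$ is correct on all four examples with index $i$. Then $\vec w\ne\vec0$, and $|s\,\vec w\cdot\vec a_i+t|\le\tau|\vec w\cdot\vec a_0|$ for both signs $s$. Hence $|\vec w\cdot\vec a_i|\le\tau|\vec w\cdot\vec a_0|<\sigma\|\vec w\|_\infty$. By Lemma~\ref{lem:rows}(b), every halfspace makes more than $m^{1-\eta}$ mistakes. The ratio between the two cases exceeds $m^{1-2\eta}/4\ge n^{1-\gamma}$.
\end{proof}

For Theorem~\ref{thm:weak}, put $\lambda=\lceil m^\eta\rceil$, $T=\lambda\lceil3\lambda m^\eta\rceil$, and $R=2^{4\lambda}$. Define the random vector
\[
\vec z=\sum_{j=1}^Tc_j\vec a_{i_j},
\]
where the $i_j\in[m]$ and $c_j\in[R]$ are uniform and independent. Put $\Gamma=\lambda(\lambda+1)R^\lambda$.

\begin{lemma}[Anti-Concentration]\label{lem:anti}
Let $\varphi$ be unsatisfiable. Let $p$ be a real polynomial of degree at most $\lambda$ with $\max_\beta|\partial^\beta p(\vec0)|=1$, where $\beta$ ranges over all multi-indices. Then
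\[
\pr\big[\,|p(\vec z)|<(\sigma/\Gamma)^T\,\big]\le2^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
Let $g$ be a univariate polynomial of degree at most $\lambda$. Lagrange interpolation at any $\lambda+1$ distinct points of $[R]$ bounds both $|g(0)|$ and $|g'(0)|$ by $\Gamma$ times the largest value of $|g|$ at these points. Consequently,
\begin{equation}\label{eq:lagrange}
|g(c)|\ge\max(|g(0)|,|g'(0)|)/\Gamma\qquad\text{for all but at most $\lambda$ values $c\in[R]$.}
\end{equation}

Let $\vec z_j$ be the sum of the first $j$ terms of $\vec z$, and put $\kappa_j=(\sigma/\Gamma)^j$. Let $o_j$ be the least order $|\beta|$ for which $|\partial^\beta p(\vec z_j)|\ge\kappa_j$, or $\infty$ if there is none. We have $o_0\le\lambda$, and we want $o_T=0$.

Condition on the first $j$ terms, suppose that $o_j<\infty$, and fix a multi-index $\beta$ that attains $o_j$. If $o_j\ge1$, let $q$ be the derivative of $p$ obtained by omitting one differentiation from $\partial^\beta$. Then $\|\nabla q(\vec z_j)\|_\infty\ge\kappa_j$. In this case, call the next step \emph{useful} if $|\nabla q(\vec z_j)\cdot\vec a_{i_{j+1}}|\ge\sigma\kappa_j$. By Lemma~\ref{lem:rows}(b), this happens with probability at least $m^{-\eta}$.

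If the step is useful, take $g(c)=q(\vec z_j+c\,\vec a_{i_{j+1}})$. If it is not, or if $o_j=0$, take $g(c)=\partial^\beta p(\vec z_j+c\,\vec a_{i_{j+1}})$. Either way, $\max(|g(0)|,|g'(0)|)\ge\sigma\kappa_j$. By \eqref{eq:lagrange}, we have $|g(c_{j+1})|\ge\kappa_{j+1}$ unless $c_{j+1}$ is one of at most $\lambda$ exceptional values. Outside this event, $o_{j+1}\le o_j$, and the inequality is strict if the step is useful.

Split the $T$ steps into $\lambda$ equal groups. The probability that $1\le o_j<\infty$ at every step of a given group, and yet no step of the group is useful, is at most $(1-m^{-\eta})^{T/\lambda}\le e^{-3\lambda}$. If this happens in no group and no exceptional value is drawn, then $o_T=0$. The failure probability is at most $\lambda e^{-3\lambda}+T\lambda/R\le2^{-2\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We always have $\|\vec z\|_1\le Z:=TRkH$. Put
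\[
\tau=\frac{(\sigma/\Gamma)^T}{(1+\|\vec a_0\|_1)(2+Z)^\lambda},
\]
which is a rational number with $\poly(m)$ bits. Let $D$ be the distribution of $(\vec z+\tau y\vec a_0,\ y)$, where $y\in\{\pm1\}$ is uniform and independent of $\vec z$. Since $m$ and $R$ are powers of two, a polynomial-size circuit samples $D$ exactly.

If $\varphi$ is satisfiable, $\sign(\vec w^\ast\cdot\vec x)$ is correct whenever $\vec w^\ast\cdot\vec a_{i_j}=0$ for all $j$. Its error is at most $Tm^{\eta-1}\le16m^{4\eta-1}\le d^{-1+\gamma}$.

Now let $\varphi$ be unsatisfiable. Let $p\neq0$ have degree at most $\lambda$, and scale it as in Lemma~\ref{lem:anti}. Taylor expansion at the origin gives $\|\nabla p(\vec x)\|_\infty\le(1+\|\vec x\|_1)^\lambda$. Hence
\[
|p(\vec z\pm\tau\vec a_0)-p(\vec z)|\le\tau\|\vec a_0\|_1(2+Z)^\lambda<(\sigma/\Gamma)^T .
\]
By Lemma~\ref{lem:anti}, $p$ has the same sign at the two points $\vec z\pm\tau\vec a_0$, except with probability $2^{-2\lambda}$. This also holds trivially for $p=0$. By a union bound, each $h\in\cH_\lambda$ takes the same value at both points, except with probability $2^{-\lambda}$. When it does, it errs for exactly one of the two values of $y$. So its error is at least $1/2-2^{-\lambda}$.
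\end{proof}

\section{Additional Remarks Regarding the Main Theorems}

We close with the limitations of our results and one further consequence.

\begin{remark}
Theorem~\ref{thm:weak} does not cover arbitrary polynomial-size circuits as hypotheses. There are known barriers to basing such a statement on NP-hardness \cite{ABX08}. Whether a fully improper learner can achieve a factor of $d^{1-\gamma}$ remains open. Our results are therefore incomparable with \cite{Dan16,DKMR22,Tie23}, which handle all hypotheses but need stronger assumptions and much more noise.
\end{remark}

\begin{remark}
Our examples are rational vectors of polynomial bit length, and the good halfspace has an exponentially small margin. We do not claim the same factor for examples on the Boolean cube or for halfspaces with a large margin.
\end{remark}

\begin{remark}\label{rem:lattice}
In the lattice $U\cap\mathbb Z^m$ from Theorem~\ref{thm:sparse}, the shortest nonzero vector has Euclidean length at most $m^{\gamma/2}$ in one case and more than $m^{(1-\gamma)/2}$ in the other. So the shortest vector problem is NP-hard within $m^{1/2-\gamma}$, just below the range in which it is known to lie in coAM \cite{GG00}. We recall that polynomial-factor hardness for the closest vector and binary nearest codeword problems was announced by OpenAI in 2026. We do not use that work and have not compared with its follow-ups, so we claim no priority for this consequence. Hardness for integer or finite-field coefficients does not by itself give the soundness against real coefficients that Section~\ref{sec:learning} requires.
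\end{remark}

\appendix
\section*{Appendix}

\section{Omitted Proofs for Lossless Families}\label{app:lossless}

\subsection{Parameters for Fact~\ref{fact:guv}}

Identify $\F_q^n$ with the polynomials over $\F_q$ of degree less than $n$, and fix an irreducible polynomial $Q$ of degree $n$. For $\alpha\in\F_q$, put
\[
g_\alpha(P)=\big(P(\alpha),\ (P^h\bmod Q)(\alpha),\ \dots,\ (P^{h^{\ell-1}}\bmod Q)(\alpha)\big)\in\F_q^\ell .
\]
Theorem 3.3 of \cite{GUV09} states that every $S\subseteq\F_q^n$ with $|S|\le h^\ell$ satisfies
\[
\sum_{\alpha\in\F_q}|g_\alpha(S)|\ge\big(q-(n-1)(h-1)\ell\big)\,|S| .
\]
Let $\Lambda$ be the least power of two with $\Lambda\ge n\log(4W)/\delta$. Take $h=\Lambda^{1/\theta}$, $K=q=h^{1+\theta}=h\Lambda$, and $\ell=\lceil\log_h(2W)\rceil\le\log(4W)$. The relative loss is at most $nh\ell/q\le\delta$. The output has $\ell\log q\le(1+\theta)\log(2W)+\log K$ bits. Since $h$ and $q$ are powers of two, each $g_\alpha$ is $\F_2$-linear, and we restrict it to $\F_2^n\subseteq\F_q^n$. The polynomial $Q$ can be found deterministically in time $\poly(n,\log q)$ \cite{Sho90}.

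\subsection{Proof of Lemma~\ref{lem:lossless}}

(a) A fiber with $j\ge2$ points of $S$ contributes $j-1\ge j/2$ to $|S|-|g_\alpha(S)|$. This gives the first statement. A support point of $\mu$ that shares its image with no other support point gives a support point of the pushforward, which proves the rest.

(b) For the first statement, apply the definition separately for each value of $z$. For the second, apply it twice.

(c) Let $S\subseteq X^k$ with $|S|\le2W$, and fix $j\in[k]$. List the values of the $j$th coordinate on $S$ in order of their multiplicities $n_1\ge\dots\ge n_L$, and put $n_{L+1}=0$. Call a value \emph{lost} if an earlier value has the same image under $g_\alpha$. In expectation, at most $\delta l$ of the first $l$ values are lost. By summation by parts, the expected number of points of $S$ whose $j$th coordinate is lost is at most $\sum_l(n_l-n_{l+1})\,\delta l=\delta|S|$. The points with no lost coordinate have distinct images, and in expectation there are at least $(1-k\delta)|S|$ of them. \qed

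\subsection{Proof of Lemma~\ref{lem:systematic}}

Apply Fact~\ref{fact:guv} with input length $\lceil2\log^4W\rceil$. This gives $2t\le K\le(\log W)^{O_\theta(1)}$. Put $a=b+\log K$. Both $a$ and $s$ are at most $\log^4W$, so we can restrict the maps $g_\alpha$ to $\F_2^{a+s}$.

We first find a subspace $A$ of dimension $a$ with $g_\alpha(A)=\im g_\alpha$ for every $\alpha$. Equivalently, no nonzero linear form in the row space of any $g_\alpha$ should vanish on $A$. There are fewer than $K2^b=2^a=\poly(W)$ such forms. A random vector makes half of any set of nonzero forms nonzero in expectation, and the method of conditional expectations finds a vector that does at least as well. We add this vector to $A$, discard the forms that are nonzero on it, and repeat. After at most $a$ steps no form remains. We then enlarge $A$ to dimension $a$.

Choose a complement of $A$, and identify $A$ with $\F_2^a$ and the complement with $\Sigma$. Since $g_\alpha(A)=\im g_\alpha$, there is a linear map $M_\alpha:\Sigma\to A$ with $g_\alpha(M_\alpha u)=g_\alpha(u)$. Then $g_\alpha(z+u)=g_\alpha(z+M_\alpha u)$ for $z\in A$ and $u\in\Sigma$. So the image of any set under $(z,u)\mapsto z+M_\alpha u$ is at least as large as its image under $g_\alpha$. \qed

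\end{document}
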